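\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Convergence for \\ Social Learning with Uncertain Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In social learning with uncertain models, each agent of a network knows a hypothesis only through a finite training sample. Hare, Uribe, Kaplan, and Jadbabaie proved that, under log-linear aggregation, every belief converges almost surely to the geometric mean of the agents' asymptotic uncertain likelihood ratios. We give a short, self-contained proof of this theorem. The likelihood ratio of one agent is a product of a fixed number of fractions, so its limit can be read off. The geometric mean of the beliefs is known exactly at all times, and one scalar inequality pulls the largest belief down to it. No asymptotic expansion, posterior concentration theorem, mixing rate, or convolution lemma is needed. The argument applies to every signal sequence whose empirical frequencies converge, including those for which the limiting belief is zero.
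\end{abstract}

\section{Introduction}

\emph{Non-Bayesian social learning} \cite{JMST2012,MTJ18} describes agents who infer the state of the world by combining private signals with the current beliefs of their neighbors. The classical theory gives each agent an exact likelihood for each hypothesis. Hare, Uribe, Kaplan, and Jadbabaie \cite{HUKJ} replaced this likelihood by an \emph{uncertain likelihood ratio} built from a finite amount of training data. Their main result \cite[Theorem~III.6]{HUKJ} shows that the beliefs of all agents have the same limit, and gives that limit in closed form.

The original proof has a statistical part and a network part. The first obtains the limit for one agent from Stirling's series. The second writes the log-beliefs as a sum over the whole history of signals. It controls this sum with three auxiliary results: a geometric bound on the powers of the weight matrix, uniform bounds on the likelihood updates, and a limit theorem for convolutions.

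In this work, we prove the same theorem without these four tools. For one agent with $R$ training samples, the likelihood ratio is a constant times a product of $R$ fractions, however many signals have arrived, and each fraction tends to a signal probability. For the network, we look back only a fixed number of steps. Over such a window, every belief picks up a fixed power of the geometric mean of all the beliefs, whose limit is already known. This yields a scalar inequality for the largest belief, and the theorem follows. In particular, we never have to estimate the disagreement between agents.

Section~\ref{sec:LR} reviews the earlier proofs and the origins of the ideas we use. Section~\ref{sec:PF} states the model and the theorem. The proof occupies Section~\ref{sec:one}, for one agent, and Section~\ref{sec:net}, for the network. Section~\ref{sec:con} concludes.

\textbf{Notation:} Vectors and matrices are bold, $[\mathbf{A}]_{ij}$ is an entry of $\mathbf{A}$, and $\mathbf{1}$ is the all-ones vector. Agents are indexed by $i$ and $j$, categories by $k$, and time by $t$. We write $B(\boldsymbol{\alpha})=\prod_k\Gamma(\alpha_k)/\Gamma(\sum_k\alpha_k)$ for the Beta function and $(x)_r=\Gamma(x+r)/\Gamma(x)$ for the rising factorial. We set $0^0=1$.

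\section{Literature Review}\label{sec:LR}

\subsection{Social Learning with Uncertain Models}

The model and the theorem are due to \cite{HUKJ}, where the four tools listed above appear in Lemmas~IV.4 and V.3--V.5. We keep two observations from that paper and prove them again: the likelihood updates telescope, and they tend to one \cite[Lemmas~V.1 and~V.2]{HUKJ}. The extension to time-varying directed graphs in \cite{UHKJ} also relies on Stirling's series, a geometric mixing bound, and the convolution lemma of \cite{ram10}.

Later papers treat Gaussian models \cite{Gauss} and general parametric models \cite{General}. They use Bayes' rule to exchange the roles of the training data and the signals, and then show that the posterior distribution concentrates. In \cite{General}, this step invokes the Bernstein--von Mises theorem and gives convergence in probability. Our product formula \eqref{eq:product} can be read as the same exchange for categorical data, and it appears in terms of Gamma functions in the proof of \cite[Lemma~IV.4]{HUKJ}. Here we simply bound its factors. To allow fractional evidence, we use the comparison of chords of $\log\Gamma$ familiar from the Bohr--Mollerup theorem \cite{Artin}; see also \cite{Wendel}.

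\subsection{Averaging over Networks}

After taking logarithms, the learning rule is an instance of dynamic average consensus \cite{ZM}, where conservation of the network average and the study of extreme states are standard. The contraction of extreme values by a positive stochastic matrix goes back to Markov; see \cite{Seneta}. Splitting a common part off all rows of a matrix power is Doeblin's device, used for example in the proof of \cite[Theorem~4.9]{LPW}. We apply this splitting to the exponents of the learning rule, where the common part produces exactly the centralized quantity that the theorem is about. Thus the ingredients are classical, and our contribution is the shorter route to the theorem.

\section{Problem Formulation, Algorithm and Result}\label{sec:PF}

\subsection{Signals and Prior Evidence}

There are $m$ agents and $K\ge2$ categories. At each time $t\ge1$, agent $i$ observes a signal $\omega_{it}\in\{1,\dots,K\}$. Its signals are independent and identically distributed, and $\pi_{ik}\ge0$ is the probability of category $k$ under the true state $\theta^*$. Let $n_{ikt}$ count the occurrences of $k$ among $\omega_{i1},\dots,\omega_{it}$, and let $\mathbf{n}_{it}=(n_{i1t},\dots,n_{iKt})$.

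The learning rule treats each hypothesis separately, so we fix a hypothesis $\theta$ and omit it from the notation. The \emph{prior evidence} of agent $i$ is a vector $\mathbf{r}_i\in[0,\infty)^K$ with total $R_i=\sum_k r_{ik}$. It is usually the histogram of a training sample, but we do not require its entries to be integers.

\subsection{The Learning Rule}

Given a nonnegative $m\times m$ weight matrix $\mathbf{A}$, the beliefs evolve for $t\ge1$ according to
\begin{equation}\label{eq:rule}
\mu_{it}=\ell_{it}\prod_{j=1}^m\mu_{j,t-1}^{[\mathbf{A}]_{ij}},
\end{equation}
where the likelihood update is
\begin{equation}\label{eq:ell}
\ell_{it}=\frac{n_{ikt}+r_{ik}}{n_{ikt}}\cdot\frac{t+K-1}{t+K-1+R_i},
\qquad k=\omega_{it}.
\end{equation}
The count $n_{ikt}=n_{ik,t-1}+1$ includes the current signal, so $\ell_{it}$ is finite and positive. This is the update derived in \cite[Lemma~V.1]{HUKJ} and used in the original proof. Equation~(2) of \cite{HUKJ} displays it with a shifted time index, which we discuss in Section~\ref{sec:scope}.

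\subsection{Assumptions and Definitions}

\begin{assumption}\label{as:graph}
The matrix $\mathbf{A}$ is doubly stochastic, irreducible, and aperiodic.
\end{assumption}

This includes the connected undirected networks of \cite{HUKJ}. We require neither symmetric weights nor a positive diagonal. Irreducibility and aperiodicity are used only in their standard equivalent form: some power of $\mathbf{A}$ has all its entries positive \cite[Proposition~1.7]{LPW}.

\begin{assumption}\label{as:init}
Every agent starts from $\mathbf{n}_{i0}=\mathbf{0}$ and $\mu_{i0}=1$.
\end{assumption}

\begin{definition}[\cite{HUKJ}]
The \emph{uncertain likelihood ratio} of agent $i$ at time $t$ is
\begin{equation}\label{eq:Lambda}
\Lambda_i(t)=c_i\,\frac{B(\mathbf{r}_i+\mathbf{n}_{it}+\mathbf{1})}{B(\mathbf{n}_{it}+\mathbf{1})},
\quad c_i=\frac{B(\mathbf{1})}{B(\mathbf{r}_i+\mathbf{1})}.
\end{equation}
\end{definition}

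\subsection{Main Result}

\begin{theorem}[Theorem~III.6 in \cite{HUKJ}]\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:init}, almost surely, every agent $i$ satisfies
\begin{equation}\label{eq:local}
\lim_{t\to\infty}\Lambda_i(t)=\widetilde{\Lambda}_i:=c_i\prod_{k=1}^K\pi_{ik}^{r_{ik}}
\end{equation}
and
\begin{equation}\label{eq:global}
\lim_{t\to\infty}\mu_{it}=G:=\Bigg(\prod_{j=1}^m\widetilde{\Lambda}_j\Bigg)^{1/m}.
\end{equation}
\end{theorem}

Probability enters the proof only once. By the strong law of large numbers, almost surely
\begin{equation}\label{eq:freq}
n_{ikt}/t\to\pi_{ik}\quad\text{for all $i$ and $k$}.
\end{equation}
From now on, we fix arbitrary prior evidence and arbitrary signal sequences that satisfy \eqref{eq:freq}.

\section{The Uncertain Model of a Single Agent}\label{sec:one}

This section concerns one agent, whose index we suppress. Since $\sum_k n_{kt}=t$, the definition \eqref{eq:Lambda} reads
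\begin{equation}\label{eq:product}
\Lambda(t)=c\,\frac{\prod_{k=1}^K(n_{kt}+1)_{r_k}}{(t+K)_R}.
\end{equation}
For integer evidence, the numerator and the denominator each have $R$ linear factors, and dividing every factor by $t$ already gives \eqref{eq:local}. The proof below covers real evidence as well.

\begin{lemma}\label{lem:one}
We have $\Lambda(t)=\ell_1\cdots\ell_t$ for all $t\ge1$. Moreover, $\ell_t\to1$ and $\Lambda(t)\to\widetilde{\Lambda}$.
\end{lemma}

\begin{proof}
From time $t-1$ to time $t$, the only terms of \eqref{eq:product} that change are the denominator and the term with $k=\omega_t$. Since $(x+1)_r/(x)_r=(x+r)/x$, we get $\Lambda(t)/\Lambda(t-1)=\ell_t$. Also, $\Lambda(0)=1$ by \eqref{eq:Lambda}, which proves the first claim.

After some finite time, only categories that occur infinitely often are observed. Hence the count in \eqref{eq:ell} tends to infinity, and $\ell_t\to1$.

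Finally, for $x\ge1$ and $r\ge0$,
\begin{equation}\label{eq:chord}
(x-1)^r\le(x)_r\le(x+r)^r.
\end{equation}
For integer $r$, this is clear from $(x)_r=x(x+1)\cdots(x+r-1)$. For other $r$, it says that the chords of the convex function $\log\Gamma$ over $[x-1,x]$, $[x,x+r]$, and $[x+r,x+r+1]$ have increasing slopes; at $x=1$ the lower bound is trivial and the first chord is not needed. Applying \eqref{eq:chord} to \eqref{eq:product} gives
\begin{equation*}
\prod_{k}\Big(\frac{n_{kt}}{t+K+R}\Big)^{r_k}
\le\frac{\Lambda(t)}{c}\le
\prod_{k}\Big(\frac{n_{kt}+1+r_k}{t+K-1}\Big)^{r_k}.
\end{equation*}
By \eqref{eq:freq}, both bounds tend to $\prod_k\pi_k^{r_k}$.
\end{proof}

\section{Distributed Learning with Uncertain Models}\label{sec:net}

\subsection{Convergence on Arbitrary Graphs}

Lemma~\ref{lem:one} establishes \eqref{eq:local}. To obtain \eqref{eq:global}, we follow two positive numbers, the geometric mean of the beliefs and the largest belief:
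\begin{equation*}
G_t=\Bigg(\prod_{j=1}^m\mu_{jt}\Bigg)^{1/m},\qquad M_t=\max_j\mu_{jt}.
\end{equation*}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply \eqref{eq:rule} over all agents. The columns of $\mathbf{A}$ sum to one, so $G_t^m=G_{t-1}^m\prod_i\ell_{it}$. Since $G_0=1$, Lemma~\ref{lem:one} gives $G_t^m=\prod_i\Lambda_i(t)$, and therefore $G_t\to G$.

Choose $L\ge1$ and $\delta\in(0,1)$ such that every entry of $\mathbf{A}^L$ is at least $\delta/m$. Applying \eqref{eq:rule} $L$ times gives
\begin{align}
\mu_{i,t+L}&=e_{it}\prod_{j}\mu_{jt}^{[\mathbf{A}^L]_{ij}}\nonumber\\
&=e_{it}\,G_t^{\delta}\prod_{j}\mu_{jt}^{[\mathbf{A}^L]_{ij}-\delta/m}
\le e_{it}\,G_t^{\delta}M_t^{1-\delta}.\label{eq:key}
\end{align}
The inequality holds because the exponents in the last product are nonnegative and sum to $1-\delta$. The factor $e_{it}=\prod_{s=1}^L\prod_j\ell_{j,t+s}^{[\mathbf{A}^{L-s}]_{ij}}$ consists of fixed powers of $mL$ updates, so $e_{it}\to1$ by Lemma~\ref{lem:one}.

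Fix any $b>G$. There is a time $T$ such that $e_{it}G_t^\delta\le b^\delta$ for all $i$ and all $t\ge T$. For these $t$, \eqref{eq:key} yields
\begin{equation*}
M_{t+L}/b\le(M_t/b)^{1-\delta}.
\end{equation*}
Thus $M_{t+hL}/b\le(M_t/b)^{(1-\delta)^h}$, and the right side tends to one as $h\to\infty$. Taking $t=T,\dots,T+L-1$ shows that $\limsup_t M_t\le b$. Since $b>G$ was arbitrary and $M_t\ge G_t$, we conclude that $M_t\to G$.

If $G=0$, this proves \eqref{eq:global}. Otherwise, \eqref{eq:global} follows from $G_t^m/M_t^{m-1}\le\mu_{it}\le M_t$.
\end{proof}

\subsection{Scope of the Argument}\label{sec:scope}

The proof uses the signals only through \eqref{eq:freq}. The theorem therefore also holds when each agent's signals are stationary and ergodic, with arbitrary dependence between agents. Categories of probability zero are included, although their counts do not grow and an expansion in $1/n_{ikt}$ is unavailable for them. The limit $G$ is zero exactly when some agent has positive evidence for such a category.

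We close with the time index in equation~(2) of \cite{HUKJ}. Read literally, that display has $t+K-2$ in both places where \eqref{eq:ell} has $t+K-1$. This must be a misprint. For $m=1$, $K=2$, and $\mathbf{r}=(1,0)$, it would give the belief $(n_{1t}+1)/(t+1)\to\pi_1$, whereas $\widetilde{\Lambda}=2\pi_1$.

Our proof also determines the limit under the literal reading. The shift multiplies $\ell_{it}$ by $g_i(t-1)/g_i(t)$, where $g_i(t)=(t+K-1)/(t+K-1+R_i)\to1$. The shifted updates are positive and tend to one, and their running product tends to $g_i(0)\widetilde{\Lambda}_i$. The network argument uses no other property of the updates. Hence \eqref{eq:global} holds for that rule with each $\widetilde{\Lambda}_j$ multiplied by $(K-1)/(K-1+R_j)$.

\section{Conclusion}\label{sec:con}

We have proved the convergence theorem of \cite{HUKJ} in full from two elementary estimates. The bound \eqref{eq:chord} on a rising factorial gives the limit for each agent, and the inequality \eqref{eq:key} carries the geometric mean of these limits to every agent in the network. Apart from one use of the law of large numbers, the argument is deterministic. It concerns the log-linear rule with finite evidence; the further results of \cite{HUKJ} on infinite evidence and on DeGroot aggregation are separate statements and are not treated here.

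\end{document}
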